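# Weak Informativity of $t$ Priors via Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evans and Jang (2011) determined how large the scale of a $t$ prior must be for it to be uniformly weakly informative relative to a normal prior, and how this bound behaves as the sample size grows. We give a short proof of their result. Jensen's inequality reduces weak informativity to a bound on a single expectation, and convexity of that expectation gives the dependence on the sample size. The finite-sample condition is seen to be necessary as well as sufficient. We also give short proofs of their theorems on multivariate normal, multivariate $t$ and inverse gamma priors.

## 1. Introduction

Consider a base prior $\Pi_1$ and a second prior $\Pi_2$ that is offered as a cautious replacement for it. How widely must $\Pi_2$ be spread to deserve this description? Building on a proposal of Gelman (2006), Evans and Jang (2011) call $\Pi_2$ weakly informative when, for data generated under $\Pi_1$, it signals prior-data conflict no more often than $\Pi_1$ does.

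They prove four theorems about this notion. We regard their Theorem 2, which compares a $t$ prior with a normal prior, as the main one. Its proof is the longest and runs through four auxiliary lemmas. A log-convexity calculation and a tail estimate show that the two prior predictive densities cross exactly once on a half-line, and this crossing is converted into an inequality between tail probabilities. The critical scale is then studied by implicit differentiation.

The shortest route that we can assemble from earlier work replaces the first of these steps by a result of Yu (2009), who compares a gamma distribution with its scale mixtures. That result also rests on the log-convexity of mixtures and the sign changes of a difference of densities, in the tradition of Shaked (1980) and Whitt (1985). It does not address how the critical scale varies with the sample size.

Our proof makes no comparison of the two densities and does not differentiate the critical scale. In Section 2 we state the one inequality needed, which follows directly from Jensen's inequality. In Section 3 we state all four theorems, with their original numbering, and in Section 4 we apply the argument to other priors. The proofs are in the Appendix and use no result from the papers just mentioned.

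We begin with notation. Let $T$ be a minimal sufficient statistic for a sample of $n$, and let $M_{iT}$ be its prior predictive distribution under $\Pi_i$, with density $m_{iT}$. Put
$$
m_{iT}^*(t)=m_{iT}(t)\,E(J_T^{-1}(x)\mid T(x)=t),\qquad J_T=\det(dT\,dT')^{-1/2}.
$$
The second factor is constant when $T$ is linear. The check for prior-data conflict of Evans and Moshonov (2006), in the invariant form used by Evans and Jang (2011), is based on the $P$-value
$$
P_i(t_0)=M_{iT}\bigl(m_{iT}^*(t)\le m_{iT}^*(t_0)\bigr).
$$

We write $G_k$ and $H_{1,\lambda}$ for the chi-squared$(k)$ and $F_{1,\lambda}$ distribution functions. Throughout, $Z\sim N_k(0,I)$ is independent of $U\sim\mathrm{Gamma}_{\rm rate}(\lambda/2,\lambda/2)$, where $\lambda>0$, and scale matrices are positive definite. The distribution of $\mu_0+\Sigma^{1/2}Z/\sqrt U$ is denoted by $t_k(\mu_0,\Sigma,\lambda)$. We will use the moments
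$$
E(U^{k/2})=(2/\lambda)^{k/2}\,\Gamma((k+\lambda)/2)/\Gamma(\lambda/2). \tag{1}
$$

## 2. Comparing Prior Predictives

In every model below, the level sets of $m_{1T}^*$ have measure zero, so $P_1$ is uniformly distributed under $M_{1T}$. The definition of Evans and Jang (2011) then takes the following form.

**Definition 1.** The prior $\Pi_2$ is *uniformly weakly informative* relative to $\Pi_1$ if
$$
M_{1T}(P_2(t)\le\gamma) \tag{2}
$$
is at most $\gamma$ for every $\gamma\in(0,1)$. It is *asymptotically uniformly weakly informative* if, for every such $\gamma$, the limit of (2) as $n\to\infty$ is at most $\gamma$.

Suppose that $m_{2T}^*$ is a strictly decreasing function of a statistic $Q\ge0$. Suppose also that the distribution function $F_i$ of $Q$ under $M_{iT}$ is continuous, and strictly increasing on $[0,\infty)$. Then $P_2=1-F_2(Q)$, so
$$
M_{1T}(P_2(t)\le\gamma)=1-F_1\bigl(F_2^{-1}(1-\gamma)\bigr). \tag{3}
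$$
Putting $r=F_2^{-1}(1-\gamma)$ shows that uniform weak informativity is equivalent to
$$
F_2(r)\le F_1(r)\quad\text{for all } r>0. \tag{4}
$$

When a normal distribution is compared with a scale mixture of normals, (4) is decided by one moment of the random precision.

**Lemma 1.** *Let $W$ be a positive random variable. Then $E\,G_k(rW)\le G_k(r)$ for all $r>0$ if and only if $E(W^{k/2})\le1$.*

The statement is known: it is Example 4 of Yu (2009) with shape parameter $k/2$. Our proof uses only that the standard normal probability of a centered ball is a concave function of its volume. For $k=1$ this is the familiar Jensen argument that $t$ tails exceed normal tails, applied at the best possible scale. Comparing a mixture with a member of the same family by convexity is also an old idea; see Molenaar and van Zwet (1966).

## 3. Deriving Conditions for Weak Informativity

### 3.1 Comparing Two Normal Priors

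For a sample of $n$ from $N_k(\mu,I)$ we take $T=\bar x$. A $N_k(\mu_0,\Sigma_i)$ prior then gives $M_{iT}=N_k(\mu_0,n^{-1}I+\Sigma_i)$.

**Theorem 1.** *Let $\Pi_i=N_k(\mu_0,\Sigma_i)$ for $i=1,2$. For each $n$, the prior $\Pi_2$ is uniformly weakly informative relative to $\Pi_1$ exactly when $\Sigma_2-\Sigma_1$ is positive semidefinite.*

The original proof of necessity estimates the probabilities of differences of ellipsoids. We use one exponential moment.

### 3.2 Comparing $t$ and Normal Priors

We keep the same model and first take $k=1$. The following is the main result.

**Theorem 2.** *For a sample of $n$ from $N(\mu,1)$, let $\Pi_1=N(\mu_0,\sigma_1^2)$ and $\Pi_2=t_1(\mu_0,\sigma_2^2,\lambda)$.*

(i) *Exactly one $\sigma_{0n}^2>0$ satisfies*
$$
(1/n+\sigma_1^2)^{-1/2}=E\bigl[(1/n+\sigma_{0n}^2/U)^{-1/2}\bigr], \tag{5}
$$
*and $\Pi_2$ is uniformly weakly informative relative to $\Pi_1$ if and only if $\sigma_2^2\ge\sigma_{0n}^2$.*

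(ii) *The ratio $\sigma_{0n}^2/\sigma_1^2$ is strictly increasing in $n$, with limit*
$$
K(\lambda)=\bigl(E\sqrt U\bigr)^2=\frac2\lambda\,\frac{\Gamma^2((\lambda+1)/2)}{\Gamma^2(\lambda/2)}.
$$

(iii) *The prior $\Pi_2$ is asymptotically uniformly weakly informative relative to $\Pi_1$ if and only if $\sigma_2^2/\sigma_1^2\ge K(\lambda)$. Moreover,*
$$
K(\lambda)=\sup_{0<\gamma<1}\frac{G_1^{-1}(1-\gamma)}{H_{1,\lambda}^{-1}(1-\gamma)}. \tag{6}
$$

This contains every assertion of the original theorem, together with necessity in (i) and strictness in (ii). The ratio in (6) is indeterminate at $\gamma=0$ and $\gamma=1$, and defining it there by limits does not change the supremum.

The idea behind (ii) is to index the problem by $p=\sigma_1^2/(1/n+\sigma_1^2)$, the fraction of the base predictive variance that is due to the prior. The ratio of the right side of (5) to the left is strictly convex in $p$ and equals 1 at $p=0$. Once it returns to 1, it must therefore stay above 1.

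The multivariate result comes from the same lemma.

**Theorem 3.** *For samples from $N_k(\mu,I)$, let $\Pi_1=N_k(\mu_0,\Sigma_1)$ and $\Pi_2=t_k(\mu_0,\Sigma_2,\lambda)$, and put*
$$
\tau_\lambda^2=(2/\lambda)\{\Gamma((k+\lambda)/2)/\Gamma(\lambda/2)\}^{2/k}.
$$
*If $\Sigma_2-\tau_\lambda^2\Sigma_1$ is positive semidefinite, then $\Pi_2$ is asymptotically uniformly weakly informative relative to $\Pi_1$.*

### 3.3 Comparing Two Inverse Gamma Priors

For a sample of $n$ from $N(0,\sigma^2)$ we take $T=x'x/n$. Let $\Pi_i$ be the prior on $\sigma^2$ under which $1/\sigma^2\sim\mathrm{Gamma}_{\rm rate}(\alpha_i,\beta_i)$, where $\alpha_i,\beta_i>0$.

**Theorem 4.** *If $\beta_2/(\alpha_2+1/2)=\beta_1/(\alpha_1+1/2)$ and $\alpha_2\le\alpha_1$, then $\Pi_2$ is asymptotically uniformly weakly informative relative to $\Pi_1$.*

Given the first condition, $0<\alpha_2\le\alpha_1$ is the same as $\beta_1/(2\alpha_1+1)<\beta_2\le\beta_1$. The first condition also makes the ratio of the prior densities a power of the function that defines the limiting $P$-value. The usual passage from a monotone likelihood ratio to a stochastic ordering then applies (compare Shaked and Shanthikumar, 2007, Theorem 1.C.1).

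## 4. Applications

The proof of Theorem 2(i) and (ii) needs only that $U$ is positive and nondegenerate, with $E\sqrt U<\infty$. So these parts hold, with limit $(E\sqrt U)^2$, for every nonnormal scale mixture of normals that is centered at $\mu_0$ and has a bounded density $\pi_2$. Now $\pi_2(\mu_0)=E\sqrt U/(\sqrt{2\pi}\,\sigma_2)$. Such a prior is therefore uniformly weakly informative relative to $N(\mu_0,\sigma_1^2)$ for every $n$ if and only if
$$
\pi_2(\mu_0)\le(2\pi\sigma_1^2)^{-1/2}.
$$

For example, the Laplace and logistic distributions are scale mixtures of normals (Andrews and Mallows, 1974). With scale parameter $b$, their densities at the center are $1/(2b)$ and $1/(4b)$. The exact conditions are thus $b\ge\sigma_1\sqrt{\pi/2}$ and $b\ge\sigma_1\sqrt{\pi/8}$, respectively.

## 5. Conclusions

The comparison of $t$ and normal priors rests on two elementary facts. The normal probability of a centered interval is concave in its length, and this gives the critical scale. The function $x^{-1/2}$ is convex, and this gives the behavior of that scale in $n$. The particular form of the $t$ distribution matters only for evaluating (1).

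## Appendix

**Proof of Lemma 1.** Substituting $s=y^{k/2}$ in the chi-squared integral gives
$$
\psi(v):=G_k(v^{2/k})=c\int_0^v\exp(-s^{2/k}/2)\,ds
$$
for a constant $c>0$. Thus $\psi$ is increasing and concave, and $\psi(v)/v\to c$ as $v\downarrow0$. With $V=W^{k/2}$ and $v=r^{k/2}$, the inequality in the lemma reads $E\psi(vV)\le\psi(v)$. If $EV\le1$, then Jensen's inequality gives
$$
E\psi(vV)\le\psi(vEV)\le\psi(v).
$$
Conversely, if the inequality holds for all $v>0$, then Fatou's lemma gives $EV\le\liminf_{v\downarrow0}E\psi(vV)/\psi(v)\le1$. $\square$

**Proof of Theorem 1.** Put $S_i=n^{-1}I+\Sigma_i$ and use (4) with $Q=(t-\mu_0)'S_2^{-1}(t-\mu_0)$. Under $M_{2T}$, $Q$ is distributed as $\sum Z_j^2$. Under $M_{1T}$ it is distributed as $\sum a_jZ_j^2$, where $a_1\ge\dots\ge a_k>0$ are the eigenvalues of $S_2^{-1/2}S_1S_2^{-1/2}$.

The matrix $\Sigma_2-\Sigma_1=S_2-S_1$ is positive semidefinite exactly when $a_1\le1$. In that case $\sum a_jZ_j^2\le\sum Z_j^2$, so (4) holds. If $a_1>1$, then the increasing function $\exp\{Q/(2a_1)\}$ of $Q$ has infinite mean under $M_{1T}$ and finite mean under $M_{2T}$, so (4) fails. $\square$

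**Proof of Theorem 2.** Put $\rho=\sigma_2^2/\sigma_1^2$ and $p_n=\sigma_1^2/(1/n+\sigma_1^2)$, so that $p_n$ increases strictly to 1. For $0\le p\le1$ define
$$
h(p,\rho)=E\bigl[(1-p+p\rho/U)^{-1/2}\bigr].
$$
Note that $h(0,\rho)=1$ and $h(1,\rho)=(K(\lambda)/\rho)^{1/2}$.

(i) Let $Q=(t-\mu_0)^2/(1/n+\sigma_1^2)$, so that $F_1=G_1$. Under $\Pi_2$ we have $T\mid U\sim N(\mu_0,1/n+\sigma_2^2/U)$. Hence $m_{2T}$ is a strictly decreasing function of $Q$, and
$$
F_2(r)=E\,G_1\!\left(\frac{r}{1-p_n+p_n\rho/U}\right). \tag{7}
$$
By (4) and Lemma 1, uniform weak informativity is equivalent to $h(p_n,\rho)\le1$. As $\rho$ goes from 0 to $\infty$, $h(p_n,\rho)$ decreases strictly and, by bounded convergence, continuously from $(1-p_n)^{-1/2}>1$ to 0. So $h(p_n,\rho_n)=1$ has a unique solution $\rho_n>0$, and the condition becomes $\rho\ge\rho_n$. The equation for $\rho_n$ is (5) with $\sigma_{0n}^2=\rho_n\sigma_1^2$.

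(ii) Almost surely, $1-p+p\rho_n/U$ is a nonconstant affine function of $p$. Since $x^{-1/2}$ is strictly convex, so is $h(\cdot,\rho_n)$. This function equals 1 at both 0 and $p_n$, so it exceeds 1 on $(p_n,1]$. Taking $p=p_{n+1}$ gives $\rho_n<\rho_{n+1}$, and taking $p=1$ gives $\rho_n<K(\lambda)$. Thus $\rho_n$ increases to some $L\le K(\lambda)$. By Fatou's lemma,
$$
(K(\lambda)/L)^{1/2}=h(1,L)\le\liminf_{n\to\infty}h(p_n,\rho_n)=1,
$$
and so $L=K(\lambda)$.

(iii) As $n\to\infty$, (7) converges to $E\,G_1(rU/\rho)=H_{1,\lambda}(r/\rho)$. This limit is continuous and strictly increasing in $r$, so the quantiles converge too. By (3), the limit of (2) is therefore
$$
1-G_1\bigl(\rho H_{1,\lambda}^{-1}(1-\gamma)\bigr).
$$
This is at most $\gamma$ for all $\gamma$ exactly when $\rho$ is at least the supremum in (6). On putting $r=\rho H_{1,\lambda}^{-1}(1-\gamma)$, the same condition reads $E\,G_1(rU/\rho)\le G_1(r)$ for all $r>0$, and by Lemma 1 this means $\rho\ge K(\lambda)$. Since $\rho>0$ is arbitrary, the two thresholds are equal. $\square$

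The proof of the main result is now complete. For Theorems 3 and 4 we need a routine passage to the limit. In both models $T$ is a consistent estimator of the parameter $\theta$, so $M_{iT}$ converges weakly to $\Pi_i$. Also, each $\Pi_i$ has a positive density $\pi_i$.

**Lemma A.** *In either model, suppose that there are constants $c_n>0$ such that $g_n=c_nm_{2T}^*$ converges, uniformly on compact subsets of the parameter space, to a continuous function $g$ whose level sets have measure zero. If*
$$
\Pi_1(g\le r)\le\Pi_2(g\le r)\quad\text{for all } r>0, \tag{8}
$$
*then $\Pi_2$ is asymptotically uniformly weakly informative relative to $\Pi_1$.*

**Proof.** By the extended continuous mapping theorem, $g_n(T)$ under $M_{iT}$ converges in distribution to $g(\theta)$ under $\Pi_i$. For $i=2$, call the corresponding distribution functions $D_n$ and $D$. Since $D$ is continuous, $D_n\to D$ uniformly. Hence $P_2(T)=D_n(g_n(T))$ under $M_{1T}$ converges in distribution to $D(g(\theta))$ under $\Pi_1$. This limit has no atoms, because $D(g(\theta))$ is uniform under $\Pi_2$ and $\Pi_1\ll\Pi_2$. Let $r$ be the largest solution of $D(r)=\gamma$. Then (2) converges to $\Pi_1(g\le r)$, which by (8) is at most $D(r)=\gamma$. $\square$

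**Proof of Theorem 3.** The density $m_{2T}$ is the convolution of $\pi_2$ with $N_k(0,n^{-1}I)$. Since $\pi_2$ is bounded and uniformly continuous, $m_{2T}$ converges uniformly to $g=\pi_2$. This is a strictly decreasing function of $Q=(\mu-\mu_0)'\Sigma_2^{-1}(\mu-\mu_0)$.

The hypothesis gives $\tau_\lambda^2Q\le(\mu-\mu_0)'\Sigma_1^{-1}(\mu-\mu_0)$. Also, by (1), $W=U/\tau_\lambda^2$ satisfies $E(W^{k/2})=1$. Using these facts in turn, the second through Lemma 1, we get
$$
\Pi_1(Q\le r)\ge G_k(\tau_\lambda^2r)\ge E\,G_k(rU)=\Pi_2(Q\le r).
$$
Taking complements gives (8), and Lemma A applies. $\square$

**Proof of Theorem 4.** Integrating out $\sigma^2$ gives $m_{2T}(t)\propto t^{n/2-1}(\beta_2+nt/2)^{-n/2-\alpha_2}$, while $J_T^{-1}=(4t/n)^{1/2}$. Hence
$$
m_{2T}^*(t)\propto t^{-\alpha_2-1/2}\Bigl(1+\frac{2\beta_2}{nt}\Bigr)^{-n/2-\alpha_2}.
$$
The right side converges, uniformly on compact subsets of $(0,\infty)$, to $g(t)=t^{-\alpha_2-1/2}e^{-\beta_2/t}$, which takes each value at most twice. By the hypotheses, for some constant $C>0$,
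$$
\frac{\pi_1(t)}{\pi_2(t)}=C\,t^{-(\alpha_1-\alpha_2)}e^{-(\beta_1-\beta_2)/t}=C\,g(t)^\delta,\qquad\delta=\frac{\alpha_1-\alpha_2}{\alpha_2+1/2}\ge0.
$$
If $Cr^\delta\le1$, then $\pi_1\le\pi_2$ on $\{g\le r\}$. Otherwise $\pi_1\ge\pi_2$ on the complement of this set. In both cases (8) holds, and Lemma A applies. $\square$
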